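\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{rem}{Remark}

\title{Rate of the Bernstein Likelihood Estimate of the Regression Coefficient in a Two-Sample Accelerated Failure Time Model with Polynomial Tail}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\section*{Abstract}
Guan (2019) fitted the accelerated failure time model with a Bernstein polynomial baseline of degree $m$ on $[0,\tau_n]$ and stated an almost root-$n$ rate for the regression coefficient with uncensored data. We find how far such a rate can hold for two uncensored samples coded $\pm1$, nonrandom $m$ and $\tau_n$, and a smooth baseline whose survival function decays like $t^{-\alpha}$. Let $K=\{n(m/\tau_n)^\alpha\}^{1/(2\alpha+1)}$, and suppose that the model approximates the baseline with relative error $\mathcal O(n^{-1/2})$. The estimate is efficient if $K\le n^{1/3-c}$ for some $c>0$. If $n^{1/3+c}\le K\le n^{1-c}$, its error is $\min(K^{3/2}/n,\,K^{1/4}/\sqrt n)$ up to a factor $n^{o(1)}$, which is slower than root-$n$. If $\alpha<1$, then without any approximation assumption the error is at least $n^{-e_\alpha-o(1)}$, with an explicit $e_\alpha<1/2$, for every sequence of degrees between $c\tau_n$ and $n^2\tau_n$. The Lomax baseline attains this exponent.

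\noindent\textbf{Key Words and Phrases:} Accelerated Failure Time Model; Beta Mixture Model; Heavy Tail; Lower Bound; Profile Likelihood; Rate of Convergence.

\section{Introduction}
When an unknown baseline distribution is replaced by a working model of growing dimension, one hopes that a generous dimension will harm at most the estimate of the baseline and leave the regression coefficient alone. The accelerated failure time (AFT) model gives a reason for doubt. The coefficient moves the residuals relative to one another, so a flexible working model can gain likelihood by choosing a coefficient at which some residuals happen to line up.

Guan (2019) used as working model the Bernstein polynomials of Guan (2016), placed on the original time scale over an interval $[0,\tau_n]$ that covers the data. For uncensored data, Theorem 5 of Guan (2019) states that the maximum approximate Bernstein likelihood estimate (MABLE) $\hat\gamma$ has squared error $\mathcal O\{(\log\log n)^a/n\}$ almost surely for every $a>1$. The degree there is $m=Cn^{1/\rho}$, where $\rho>0$ is an index of approximation. We show that, for two samples and a baseline with polynomial tail, this conclusion needs an upper restriction on the degree. We find the exponent of that restriction and the exponent of the error beyond it. When the tail index is below one, the restriction is incompatible with consistent estimation of the baseline.

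Earlier theory for smoothed likelihoods in the AFT model, such as Zeng and Lin (2007) for kernels and Ding and Nan (2011) for splines, gives sufficient conditions for efficiency. We know of no published result giving the rate of the Bernstein estimate of the coefficient when root-$n$ consistency fails. Three works on other problems are closest to ours. Hall (1987) showed that likelihood criteria for kernel density estimates can be governed by the tails. Cattaneo, Crump and Jansson (2014) found, for average derivative estimators with a small bandwidth, an extra variance term that corresponds to our $K^3/n^2$. Their estimator is an explicit $U$-statistic. Shen and Wu (2022) found the orders $n^{1/(2p+1)}$ and $n^{3/(2p+1)}$ for the total Hellinger risk and the empirical Bayes regret in Poisson mixtures with $p$ moments. Our bounds (\ref{eq:fit}) and (\ref{eq:score}) on the fitted density and its score are analogues of theirs. None of these results locates the maximizer of a profile likelihood.

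The main work here is the lower bound. It combines an approximate shift invariance of the profile likelihood with a bound on the probability of nearly tied maxima. The first uses the smoothed maximum of Chatterjee (2005) and Chernozhukov, Chetverikov and Kato (2013). The second is a quantitative relative of the isolation lemma of Mulmuley, Vazirani and Vazirani (1987) and of the uniqueness lemma of Kim and Pollard (1990).

\section{Methodology}\label{sec:method}
Let $(T_i,X_i)$, $i=1,\ldots,n$, be independent uncensored observations from the model $\log T=\gamma_0X+\eps$, where $\eps$ is independent of $X$. The baseline time $e^\eps$ has density $f_0$ and survival function $S_0$. Thus $\eps$ has density $g_0(r)=e^rf_0(e^r)$, and we put $\psi_0=(\log g_0)'$. The working model is
$$
f_m(t;\bm p)=\frac{m+1}{\tau_n}\sum_{j=0}^mp_j\,b_{mj}\Big(\frac t{\tau_n}\Big),\quad 0\le t\le\tau_n,\qquad b_{mj}(u)=\binom mj u^j(1-u)^{m-j},
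$$
with $\bm p$ in the unit simplex $\mathbb S_m$. The MABLE $(\hat\gamma,\hat{\bm p})$ is any maximizer over $\mathbb G\times\mathbb S_m$ of
$$
\ell_m(\gamma,\bm p)=\sum_{i=1}^n\big\{-\gamma X_i+\log f_m(T_ie^{-\gamma X_i};\bm p)\big\}.
$$

We work on the logarithmic scale. Write
$$
\lambda=m/\tau_n,\qquad u=u(r)=e^r/\tau_n,\qquad \nu=\nu(r)=\lambda e^r,\qquad s=s(r)=\{1+\nu(r)\}^{1/2}.
$$
The densities $e^rf_m(e^r;\bm p)$ form the convex hull $\cG$ of the kernels $k_j(r)=(m+1)u\,b_{mj}(u)$. With $\delta=\gamma-\gamma_0$ and residuals $r_i(\delta)=\eps_i-\delta X_i$, the profile loglikelihood is, up to a term free of $\delta$,
\begin{equation}\label{eq:profile}
\Lambda(\delta)=\max_{g\in\cG}\sum_{i=1}^n\log g\{r_i(\delta)\}.
\end{equation}

A kernel located at $r$ has width about $1/s(r)$. If $S_0(t)\asymp t^{-\alpha}$, the times in $[t,2t]$ span about $\sqrt{\lambda t}$ kernel widths and contain about $nt^{-\alpha}$ observations. These numbers agree at $t=t_*$, where both equal $K$:
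\begin{equation}\label{eq:K}
K=(n\lambda^\alpha)^{1/(2\alpha+1)},\qquad t_*=(n/K)^{1/\alpha}.
\end{equation}
The following heuristic explains the results. Chance coincidences of residuals near $t_*$ add to $\Lambda$ a noise of amplitude $K^{1/2}$, which is renewed when $\delta$ moves by $1/K$. Its increment $K^{1/2}\min(1,K|\delta|)$ equals the drift $n\delta^2$ when $|\delta|$ is
\begin{equation}\label{eq:dn}
d_n=\min\big(K^{3/2}/n,\;K^{1/4}/\sqrt n\big).
\end{equation}
This exceeds $n^{-1/2}$ when $K>n^{1/3}$. The second term is the smaller one when $K>n^{2/5}$.

\section{The Lomax Baseline}\label{sec:lomax}
Take $S_0(t)=(1+t)^{-\alpha}$, $X=\pm1$ with equal probabilities, and $\tau_n=n^{1/\alpha}\log n$. Here $\eps$ has all moments, so half the difference of the group means of $\log T$ is root-$n$ consistent for every $\alpha$. Table \ref{tbl} gives the error of the MABLE. Its entries follow from the results of Section \ref{sec:asym} and are not simulated. In the last three columns, no sequence of degrees between $c\tau_n$ and $n^2\tau_n$ gives a better exponent.

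\begin{table}[h]
\centering
\caption{Error of the MABLE for the Lomax baseline, up to factors $n^{o(1)}$}\label{tbl}
\begin{tabular}{lccccccc}
$\alpha$&3&3&3&3&$9/10$&$3/4$&$1/2$\\
$m$&$n^{1/2}$&$n^{7/8}$&$n$&$n^2$&$\tau_n\log n$&$\tau_n\log n$&$\tau_n\log n$\\
$K$&$n^{3/14}$&$n^{3/8}$&$n^{3/7}$&$n^{6/7}$&$n^{5/14}$&$n^{2/5}$&$n^{1/2}$\\
$|\hat\gamma-\gamma_0|$&$n^{-1/2}$&$n^{-7/16}$&$n^{-11/28}$&$n^{-2/7}$&$n^{-13/28}$&$n^{-2/5}$&$n^{-3/8}$
\end{tabular}
\end{table}

\section{Asymptotic Results}\label{sec:asym}
We use the following assumptions.
\begin{itemize}
\item[(A1)] $\Pr(X=1)=\Pr(X=-1)=1/2$, and $\mathbb G$ is a compact interval with $\gamma_0$ in its interior.
\item[(A2)] The function $\psi_0$ and each of its derivatives are bounded. For some $\alpha_0,\alpha>0$, $g_0(r)\asymp\min(e^{\alpha_0r},e^{-\alpha r})$ on $\mathbb R$.
\item[(A3)] The sequences $\tau_n$ and $m$ are nonrandom and $nS_0(\tau_n)\to0$. For some constants $A,c>0$, $\tau_n\le n^A$ and $c\tau_n\le m\le n^2\tau_n$.
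\item[(A4)] There are $\bm p_0\in\mathbb S_m$ with $\sup_{0<t\le\tau_n}|f_m(t;\bm p_0)/f_0(t)-1|=\mathcal O(n^{-1/2})$.
\end{itemize}
The log-logistic, Lomax and Burr XII distributions satisfy (A2). The condition $nS_0(\tau_n)\to0$ says that $[0,\tau_n]$ covers the data with probability tending to one. Assumption (A4) is the approximation assumption of Guan (2019) at the degree $m=Cn^{1/\rho}$, with a constant that is uniform in $n$.

\begin{prop}\label{prop:lomax}
The Lomax baseline satisfies (A2). It satisfies (A4) if $nS_0(\tau_n)\to0$ and $m\ge\max(\tau_n\log n,\sqrt n)$.
\end{prop}

\begin{theorem}\label{thm:rate}
Assume (A1)--(A4) and $K\le n^{1-c}$ for some $c>0$. Let $\kappa>0$ be arbitrary.
\begin{itemize}
\item[(i)] $\Pr\{|\hat\gamma-\gamma_0|\le n^{\kappa}(n^{-1/2}+d_n)\}\to1$.
\item[(ii)] If $K\le n^{1/3-c}$ for some $c>0$, then $\sqrt n(\hat\gamma-\gamma_0)\to N(0,1/\mathcal I)$ in distribution. Here $\mathcal I=\int\psi_0^2g_0$ is the Fisher information for $\gamma$ when $f_0$ is known.
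\item[(iii)] If $K\ge n^{1/3+c}$ for some $c>0$, then $\Pr\{n^{-\kappa}d_n\le|\hat\gamma-\gamma_0|\le n^{\kappa}d_n\}\to1$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:nodegree}
Assume (A1)--(A3) with $0<\alpha<1$, and let
$$
e_\alpha=\max\Big\{\frac{4\alpha-1}{4\alpha+2},\;\frac{4\alpha+1}{8\alpha+4}\Big\}\in\Big(\frac14,\frac12\Big).
$$
Then $\Pr(|\hat\gamma-\gamma_0|\ge n^{-e_\alpha-\kappa})\to1$ for every $\kappa>0$. For the Lomax baseline with $m=\lceil\tau_n\log n\rceil$, also $\Pr(|\hat\gamma-\gamma_0|\le n^{-e_\alpha+\kappa})\to1$.
\end{theorem}

\begin{rem}
Since $f_m\le(m+1)/\tau_n$, the fitted survival function tends to one at every fixed time along any subsequence with $m/\tau_n\to0$. Hence, for $\alpha<1$ and $\tau_n$ as in (A3), no nonrandom degrees $m\le n^2\tau_n$ give both a consistent survival curve and a root-$n$ consistent coefficient. This range includes all $m\le n^3$, and the conclusion applies to every log-logistic baseline with shape below one. The boundary $\alpha=1$ is sharp. For a Lomax baseline with $\alpha>1$, the choice $\tau_n=n$, $m=\lceil n\log n\rceil$ is efficient by Theorem \ref{thm:rate}(ii).
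\end{rem}

\begin{rem}
If $\tau_n=n^{1/\alpha}\log n$ and $m=Cn^{1/\rho}$, then $K=m^{\alpha/(2\alpha+1)+o(1)}$, and parts (ii) and (iii) are separated by $\rho=3\alpha/(2\alpha+1)$. The third column of Table \ref{tbl} has $\rho=1$ and a baseline of finite variance, and the rate in Theorem 5 of Guan (2019) fails for it. This example satisfies the two assumptions of that paper and $S_0(\tau_n)=\mathcal O(n^{-1})$. It satisfies the inequality $|f_0(\theta t)/f_0(t)-1|\le C_0|1-\theta|$, $t\le\tau_n$, of Condition 0 there with a fixed $C_0$ for $\theta\ge1/2$. For smaller $\theta$ the constant depends on $\tau_n$. That is unavoidable for any density when $\tau_n\to\infty$, because a fixed constant would give $f_0(t)\ge f_0(t')/(1+C_0)$ for all $t\ge t'$.
\end{rem}

\section{Concluding Remarks}
The slow rates belong to the estimator, since under (A1) and (A2) the coefficient can be estimated efficiently without knowledge of the baseline (Bickel, 1982). On the logarithmic scale the Bernstein kernels become narrower in the right tail, where the data become sparse. When $\alpha<1$, a degree large enough to resolve the body of the distribution is already too large for its tail.

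We have not determined the factors $n^{o(1)}$. The theorems do not cover censored observations, other covariate designs, or data-dependent $m$ and $\tau_n$. They also do not cover Bernstein models placed on the logarithmic scale, as in Panaro, Mayrink and Demarqui (2026).

\section{Appendix}
\subsection{Conventions and Properties of the Mixture Likelihood}
Assumptions (A1)--(A3) are in force. Put $L=\log n$, $\Delta=\mathbb G-\gamma_0$, $\hat\delta=\hat\gamma-\gamma_0$ and $r_*=\log t_*$. A number $\eta>0$ is fixed, and is taken as small as each proof requires. Constants $c,C$ may depend on the assumptions and on $\eta$. We write $a\lesssim b$ if $a\le n^{C_\alpha\eta}b$ for large $n$, where $C_\alpha$ depends only on $\alpha$. This notation absorbs constants and powers of $L$. A quantity is \emph{negligible} if it is $\mathcal O(n^{-B})$ for every $B$. An event is \emph{overwhelming} if its complement has negligible probability.

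By (A3), $cn^{1/(2\alpha+1)}\le K\le n$, $1\le t_*\le n^{-c}\tau_n$ and $m\le n^C$. The residuals $r_i(\delta)$ are independent with density $q_\delta(r)=\{g_0(r+\delta)+g_0(r-\delta)\}/2$. By (A2), uniformly in $\delta\in\Delta$,
\begin{equation}\label{eq:q}
q_\delta\asymp g_0,\qquad|q_\delta-g_0|\le C\delta^2g_0,\qquad|\partial_\delta q_\delta|\le C|\delta|g_0 .
\end{equation}

Let $\cR=[-2L/\alpha_0,\log(\tau_n/4)]$. For a family $\bm r$ of $N\le n$ points of $\cR$ define $\Phi(\bm r)=\max_{g\in\cG}\sum_i\log g(r_i)$. Let $\hat g$ be the maximizer whose weight vector $\hat{\bm p}$ has the smallest Euclidean norm. From now on, residuals outside $\cR$ are discarded in (\ref{eq:profile}), and $\hat g_\delta$ is the corresponding maximizer. This changes nothing on the event $\Omega_n$ that all residuals lie in $\cR$ for all $\delta\in\Delta$, and $\Pr(\Omega_n)\to1$. On $\Omega_n$, $\Lambda$ is Lipschitz with constant $n^C$, because
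\begin{equation}\label{eq:kder}
(\log k_j)'=1+(j-\nu)/(1-u).
\end{equation}

The first-order conditions for a maximum over the simplex (Guan, 2019, Theorem 1) are
\begin{equation}\label{eq:kkt}
\sum_ig(r_i)/\hat g(r_i)\le N\ \text{ for all }g\in\cG,\quad\text{with equality for $g=k_j$ if $\hat p_j>0$}.
\end{equation}
Every $g\in\cG$ is at most $m+1$. Equal weights give the member $u(r)$ of $\cG$, which is at least $n^{-C}$ on $\cR$. Hence (\ref{eq:kkt}) yields
\begin{equation}\label{eq:low}
n^{-C}\le\hat g(r_i)\le n^C.
\end{equation}
If a point $r\in\cR$ is added and $\hat g^+$ is the new maximizer, then
\begin{equation}\label{eq:add}
\max\{\log\hat g(r),-CL\}\le\Phi(\bm r\cup r)-\Phi(\bm r)\le\log\hat g^+(r)\le CL .
\end{equation}
For the lower bounds, try $\hat g$ and $(1-1/n)\hat g+u/n$ on the enlarged family. For the upper bound, try $\hat g^+$ on $\bm r$.

\begin{lemma}\label{lem:smooth}
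Fix $B$. If $g\in\cG$, $r\in\cR$ and $g(r)\ge n^{-B}$, then for $|r'-r|\le c/\{Ls(r)\}$ we have $g(r')\ge g(r)/2$ and $|(\log g)^{(l)}(r')|\le C_l\{Ls(r)\}^l$, $l\ge1$.
\end{lemma}
\begin{proof}
Let $\pi_j=p_jk_j(r)/g(r)$, so that $\sum_j\pi_j=1$ and $\pi_j\le n^Cb_{mj}(u)$. The binomial moment generating function gives $\sum_jb_{mj}(u)e^{|j-\nu|/s}\le2e$. Thus $\sum_j\pi_je^{|j-\nu|/s}\le n^C$, and $\sum_j\pi_je^{|j-\nu|/(Ls)}\le C$ by Jensen's inequality.

For complex $|z|\le1/2$,
$$
\log\{k_j(r+z)/k_j(r)\}=z+z(j-\nu)/(1-u)+\mathcal O(\nu|z|^2).
$$
If $|z|\le2c/(Ls)$, this has modulus at most $Cc\{1+|j-\nu|/(Ls)\}$. Since $e^{ax}-1\le ae^x$ for $0\le a\le1$ and $x\ge0$, a small $c$ gives $|g(r+z)/g(r)-1|\le1/2$ on this disc. Cauchy's estimates for $\log\{g(r+z)/g(r)\}$ complete the proof.
\end{proof}

Call $r$ and $r'$ \emph{distant} if $|\sqrt{\nu(r)}-\sqrt{\nu(r')}|\ge L$. Put $\tilde\Phi(\bm r)=\Phi(\bm r)+N\log N$.

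\begin{lemma}\label{lem:split}
(i) If every point of $\bm a$ is distant from every point of $\bm b$, then $\tilde\Phi(\bm a\cup\bm b)-\tilde\Phi(\bm a)-\tilde\Phi(\bm b)$ is negligible, uniformly in $\bm a,\bm b$. (ii) If a point $r$ of $\bm r$ is distant from all the others, then $|(\log\hat g)'(r)|\le C$.
\end{lemma}
\begin{proof}
Chernoff's bound gives $k_j(r)\le(m+1)\exp\{-(\sqrt j-\sqrt\nu)^2\}$. Say that $j$ is near $r$ if $|\sqrt j-\sqrt{\nu(r)}|<L/2$. Then $k_j(r)$ is negligible unless $j$ is near $r$, and no $j$ is near two distant points.

(i) Let $N_a,N_b$ be the sizes of the families. Mixing their maximizers in the ratio $N_a:N_b$ shows that the difference is nonnegative. Conversely, write the joint maximizer as $\pi g_a+(1-\pi)g_b$, where $g_a$ uses the indices near a point of $\bm a$ and $g_b$ uses the others. By (\ref{eq:low}), up to a negligible term,
$$
\Phi(\bm a\cup\bm b)\le\Phi(\bm a)+\Phi(\bm b)+N_a\log\pi+N_b\log(1-\pi).
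$$
The right side is largest at $\pi=N_a/(N_a+N_b)$.

(ii) Let $j$ be near $r$ with $\hat p_j>0$. By (\ref{eq:kkt}) and (\ref{eq:low}), $k_j(r)/\max_{j'}k_{j'}(r)$ differs negligibly from one. But $k_j/k_{j-1}\le1-1/m$ if $j\ge\nu+2$, and $k_{j+1}/k_j\ge1+1/m$ if $j\le\nu-2$. Hence $|j-\nu|<2$. The indices not near $r$ contribute negligibly to $\hat g'(r)/\hat g(r)$, so (\ref{eq:kder}) gives the claim.
\end{proof}

\begin{lemma}\label{lem:pair}
Let $r_0\in\cR$ and $\varsigma^2=\nu(r_0)/\{1-u(r_0)\}\to\infty$. Uniformly for $r,r'\in\cR$ within $1/\varsigma$ of $r_0$,
$$
\Phi(r)=\log\frac{\varsigma}{\sqrt{2\pi}}+\mathcal O(\varsigma^{-1}),\qquad
\Phi(r,r')=2\log\frac{\varsigma}{\sqrt{2\pi}}-\frac{\varsigma^2(r-r')^2}{4}+\mathcal O(\varsigma^{-1}).
$$
\end{lemma}
\begin{proof}
Let $\varphi$ be the standard normal density and $v^2=\nu(1-u)$. The local limit theorem gives $\sup_j|v\,b_{mj}(u)-\varphi\{(j-\nu)/v\}|\le C/v$ with an absolute constant (see Pitman, 1997). Let $y_j$ be the value of $(j-\nu)/v$ at $r_0$. Its value at $r$ is $\{y_j-\varsigma(r-r_0)\}\{1+\mathcal O(\varsigma^{-1})\}+\mathcal O(\varsigma^{-1})$. Therefore
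$$
k_j(r)=\varsigma\,\varphi\{y_j-\varsigma(r-r_0)\}+\mathcal O(1)
$$
uniformly in $j$. The $y_j$ have spacing $\mathcal O(\varsigma^{-1})$, which gives the first formula.

For the second, put $x=\varsigma(r-r')\in[-2,2]$. We have $\{g(r)g(r')\}^{1/2}\le\max_j\{k_j(r)+k_j(r')\}/2$, and
$$
\{\varphi(y-x/2)+\varphi(y+x/2)\}/2=\varphi(x/2)e^{-y^2/2}\cosh(xy/2)\le\varphi(x/2).
$$
The single kernel nearest the midpoint attains the resulting bound up to the stated error.
\end{proof}

\subsection{The Fitted Density}
Let $P_0$ be the law of $\eps$. Cut $\cR$ into intervals, called cells, so that the cell containing $r$ has length $\asymp n^{-\eta}/s(r)$. Let $D$ be the union of the cells that meet
$$
\{r:\ n\min(e^{\alpha_0r},e^{-\alpha r})\ge n^{2\eta}s(r)\}.
$$
Since $\log s$ is convex, this set is an interval, possibly empty, and it lies in $[-L/\alpha_0,r_*]$. Thus $D$ is an interval on which $s\le CK$, and $ng_0\lesssim K$ at its end points. Every cell $I\subset D$ has $nP_0(I)\ge cn^\eta$. Because $\int_{-L/\alpha_0}^{r_*}s\le CK$ and $nP_0(r_*,\infty)\le CK$,
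\begin{equation}\label{eq:D}
\#\{\text{cells in }D\}\lesssim K,\qquad nP_0(D^c)\lesssim K.
\end{equation}

Put $\|v\|^2=\int_Dv^2g_0$. Call $v$ \emph{regular} if $|v^{(l)}|\le C_lL^{l+1}s^l$ on $D$ for all $l\ge0$, with a fixed sequence of constants $C_l$. We abbreviate $r_i(\delta)$ to $r_i$.

\begin{lemma}\label{lem:emp}
On an overwhelming event the following hold for all $\delta\in\Delta$. The number of residuals outside $D$ is $\lesssim K$, the function $\log\hat g_\delta$ is regular, and every regular $v$ satisfies
\begin{gather}
\Big|\sum_{r_i\in D}v(r_i)-n\int_Dvq_\delta\Big|\lesssim\sqrt{nK}\,\|v\|+1,\label{eq:emp1}\\
\sum_{r_i\in D}\{v^2+(v'/s)^2\}(r_i)+n\|v'/s\|^2\lesssim n\|v\|^2+1.\label{eq:emp2}
\end{gather}
\end{lemma}
\begin{proof}
By Bernstein's inequality on a grid of quantiles, the following event is overwhelming: for $x=\pm1$ and every interval $J$,
$$
\big|\#\{i:X_i=x,\ \eps_i\in J\}-nP_0(J)/2\big|\le L\{nP_0(J)\}^{1/2}+L^2 .
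$$
With (\ref{eq:D}) this gives the first assertion. It also shows that each cell $I\subset D$ contains $\asymp nP_0(I)$ residuals for every $\delta$. So (\ref{eq:low}) and Lemma \ref{lem:smooth} give the second assertion.

On a cell $I\subset D$, replacing a regular $v$ by its Taylor polynomial of degree $\lceil3/\eta\rceil$ changes $v$ and $|I|v'$ by $\mathcal O(n^{-2})$. All norms on polynomials of a fixed degree are equivalent, so
$$
\sup_I|v|+|I|\sup_I|v'|\le C\Big\{P_0(I)^{-1}\int_Iv^2g_0\Big\}^{1/2}+Cn^{-2}.
$$
Squaring, multiplying by $nP_0(I)$ and summing gives (\ref{eq:emp2}). By integration by parts, the contribution of $I$ to (\ref{eq:emp1}) is at most $CL\{nP_0(I)\}^{1/2}$ times the left side of this display. The Cauchy--Schwarz inequality and (\ref{eq:D}) give (\ref{eq:emp1}).
\end{proof}

We next choose a nonrandom reference $g^*\in\cG$, in one of two ways.
\begin{itemize}
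\item[(a)] If (A4) holds, let $g^*(r)=e^rf_m(e^r;\bm p_0)$, $\tilde g=g^*$, $\ell^*=1_\cR\log g_0$ and $\omega(h)=nh^2$.
\item[(b)] If $\alpha<1$, let $g^*$ maximize $\int_\cR g_0\log g$ over $\cG$. Let $\tilde g=g_0$, $\ell^*=1_\cR\log g^*$ and $\omega(h)=n\min(1,\lambda h^2)^\alpha$.
\end{itemize}
In both cases $\tilde g\le Cg_0$ is a probability density, $\tilde g/g_0=1+\mathcal O(n^{-1/2})$ on $\cR$, and
\begin{equation}\label{eq:popkkt}
\int_\cR\tilde g\,g/g^*\le1\quad\text{for all }g\in\cG.
\end{equation}
In case (b) this follows by differentiating toward $g$ and using Fatou's lemma. Taking $g=u$ shows that every cell contains a point where $g^*\ge n^{-C}$. By Lemma \ref{lem:smooth}, $\log g^*$ obeys the bounds for a regular function on all of $\cR$.

For $n^{-1/2}\le h\le1$ and $|\delta|\le Ch$ we have $nh^2\le C\omega(h)$ and
\begin{equation}\label{eq:omega}
n\E\{\ell^*(\eps-\delta X)-\ell^*(\eps)\}^2\lesssim\omega(h).
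\end{equation}
Indeed, $|\ell^*|\le CL$, and both arguments lie in $\cR$ except with probability $o(1/n)$. There the difference is $\mathcal O(h)$ in case (a) and $\mathcal O[L\min\{1,hs(\eps)\}]$ in case (b). In case (b) use $\E\min(1,xe^\eps)\le C\min(1,x)^\alpha$ and $\lambda\ge c$.

Put $v_\delta=\log\hat g_\delta-\ell^*$ on $\cR$. For a large constant $C_*$, let $\bar v_\delta=\min(|v_\delta|,C_*L)$ on $D$ and $\bar v_\delta=C_*L$ off $D$. A superscript minus marks a quantity computed from the first $n-1$ observations. By (\ref{eq:add}), the gain $G_\delta=\Lambda(\delta)-\Lambda^-(\delta)$ satisfies
\begin{equation}\label{eq:gain}
|G_\delta|\le CL,\qquad|G_\delta-\ell^*(r_n)|\le\bar v_\delta(r_n)+\bar v_\delta^-(r_n).
\end{equation}

\begin{lemma}\label{lem:fit}
In case (a) or (b), on an overwhelming event, for all $\delta\in\Delta$,
\begin{equation}\label{eq:fit}
n\|v_\delta\|^2+\sum_{i}\bar v_\delta^2(r_i)+n\int\bar v_\delta^2q_\delta\lesssim K+n\delta^4.
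\end{equation}
The same holds for the first $n-1$ observations.
\end{lemma}
\begin{proof}
Work on the event of Lemma \ref{lem:emp}, and let $v=\log(\hat g_\delta/g^*)$, which is regular. Apply (\ref{eq:kkt}) with $g=g^*$. Each residual outside $D$ contributes at least $-1$ to $\sum(g^*/\hat g_\delta-1)$, so
$$
-\sum_{r_i\in D}v(r_i)\le\sum_{r_i\in D}(e^{-v(r_i)}-1)\lesssim K.
$$
Since $e^x-1\ge x+cx^2/L$ for $x\ge-CL$, (\ref{eq:popkkt}) with $g=\hat g_\delta$ gives
$$
n\int_D\tilde gv+cn\|v\|^2/L\le n\int_D\tilde g(e^v-1)\le n\int_{D^c}\tilde g\lesssim K.
$$
Add these inequalities and use (\ref{eq:emp1}) and (\ref{eq:q}). We obtain $n\|v\|^2\lesssim K+(\sqrt{nK}+n\delta^2)\|v\|$, and hence $n\|v\|^2\lesssim K+n\delta^4$. The function $v_\delta$ is regular and differs from $v$ by $\mathcal O(n^{-1/2})$. Now (\ref{eq:emp2}) and (\ref{eq:D}) give (\ref{eq:fit}). The argument for $n-1$ observations is identical.
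\end{proof}

\subsection{A General Lower Bound}
The first lemma says that expected maxima of $\Lambda$ change little under a shift of its argument, even when the shift is much larger than $n^{-1/2}$.

\begin{lemma}\label{lem:shift}
In case (a) or (b), let $n^{-1/2}\le h=o(1)$ and $E_h=nh^2+[h\{K+\omega(h)\}]^{1/2}$. Let $H\subset[-Ch,Ch]$ have at most $n^C$ points, and let $a$ be any nonrandom function on $H$. Then for $|\zeta|\le Ch$,
$$
\Big|\E\max_{\delta\in H}\{\Lambda(\delta+\zeta)+a(\delta)\}-\E\max_{\delta\in H}\{\Lambda(\delta)+a(\delta)\}\Big|\lesssim E_h .
$$
\end{lemma}
\begin{proof}
Let $\vartheta=1/(LE_h)\le1/L$ and
$$
F_\zeta=\vartheta^{-1}\log\sum_{\delta\in H}\exp[\vartheta\{\Lambda(\delta+\zeta)+a(\delta)\}].
$$
This differs from the maximum by at most $CL/\vartheta\lesssim E_h$. It is a bounded function, not depending on $\zeta$, of the pairs $(\eps_i-\zeta X_i,X_i)$, which have density $g_0(r+\zeta x)/2$. Differentiating this density and using exchangeability,
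\begin{equation}\label{eq:dF}
\frac{d}{d\zeta}\E F_\zeta=n\E\{X_n\psi_0(\eps_n)(F_\zeta-F_\zeta^-)\}.
\end{equation}
Let $\langle\cdot\rangle$ and $\langle\cdot\rangle^-$ be the averages over $\delta\in H+\zeta$ with weights proportional to the summands in $F_\zeta$ and $F_\zeta^-$. Then $F_\zeta-F_\zeta^-=\vartheta^{-1}\log\langle e^{\vartheta G_\delta}\rangle^-$. Since $\vartheta|G_\delta|\le C$, the two sets of weights agree up to a bounded factor, and
\begin{equation}\label{eq:rem}
0\le F_\zeta-F_\zeta^--\langle G_\delta\rangle^-\le C\vartheta\big\langle\{G_\delta-\ell^*(\eps_n)\}^2\big\rangle^-.
\end{equation}
Here we used that a variance is at most the second moment about any point.

Given the first $n-1$ observations, $G_\delta=\Gamma_\delta(\eps_n-\delta X_n)$ for a function with $|\Gamma_\delta|\le CL$. So the conditional mean of $X_n\psi_0(\eps_n)G_\delta$ is $\int\Gamma_\delta\,\partial_\delta q_\delta$, which is $\mathcal O(hL)$ by (\ref{eq:q}). Thus $\langle G_\delta\rangle^-$ contributes $\mathcal O(nhL)$ to (\ref{eq:dF}).

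By (\ref{eq:gain}), the square in (\ref{eq:rem}) is at most three times
$$
\bar v_\delta^2(r_n)+\bar v_\delta^-(r_n)^2+\{\ell^*(r_n)-\ell^*(\eps_n)\}^2 .
$$
For the first term replace $\langle\cdot\rangle^-$ by $\langle\cdot\rangle$. Exchangeability gives $n\E\langle\bar v_\delta^2(r_n)\rangle=\E\langle\sum_i\bar v_\delta^2(r_i)\rangle$. For the other two terms integrate out the $n$th observation, on which $\langle\cdot\rangle^-$ and $\bar v^-_\delta$ do not depend. By (\ref{eq:fit}), (\ref{eq:omega}) and the boundedness of $\psi_0$, the remainder contributes $\lesssim\vartheta\{K+\omega(h)\}$ to (\ref{eq:dF}). Integration over $\zeta$ gives $|\E F_\zeta-\E F_0|\lesssim nh^2+h\vartheta\{K+\omega(h)\}\lesssim E_h$.
\end{proof}

\begin{lemma}\label{lem:tie}
Let a finite set $H$ be split into nonempty parts $H'$ and $H''$. Let $Z=a+\sum_{i=1}^B\phi_i$, where $a$ is a nonrandom function on $H$ and the $\phi_i$ are independent centered random functions with $|\phi_i|\le b$. Suppose $\sum_i\Var\{\phi_i(\delta)-\phi_i(\delta')\}\ge\sigma_0^2$ for all $\delta\in H'$, $\delta'\in H''$. Then for $y\ge b$, with an absolute constant $C$,
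$$
\Pr\Big(\big|\max_{H'}Z-\max_{H''}Z\big|\le y\Big)\le Cyb\{B\log(2|H|)\}^{1/2}/\sigma_0^2 .
$$
\end{lemma}
\begin{proof}
Let $\Xi=\max_H|\sum_i\phi_i|$. Hoeffding's maximal inequality gives $\E\Xi\le b\{2B\log(2|H|)\}^{1/2}$. Put $q=(36y/\sigma_0)^2$. If $q>1$ the claim is trivial, because $\sigma_0\le2b\sqrt B$. Otherwise form $\tilde Z$ by replacing each $\phi_i$, independently with probability $q$, by an independent copy. Then $\tilde Z$ has the law of $Z$, and $\E(\tilde Z\mid\phi)=Z-q\sum_i\phi_i$.

Let $\delta_1$ maximize $Z$ over $H$, and let $\delta_2$ maximize $Z$ over the part not containing $\delta_1$. Since $\max\tilde Z\ge\tilde Z(\delta_1)+\{\tilde Z(\delta_2)-\tilde Z(\delta_1)\}_+$ and $\E\max\tilde Z=\E Z(\delta_1)$,
$$
\E\{\tilde Z(\delta_2)-\tilde Z(\delta_1)\}_+\le q\E\Xi .
$$
Given $\phi$, let $Y$ be $\tilde Z(\delta_2)-\tilde Z(\delta_1)$ minus its conditional mean. It is a sum of independent centered terms bounded by $8b$, with variance $v^2\ge q\sigma_0^2\ge b^2$. Hence $\E(Y^4\mid\phi)\le67v^4$, and H\"older's inequality gives $\E(Y_+\mid\phi)\ge v/18\ge2y$. On the event in the lemma, the conditional mean is at least $-y-2q\Xi$, so the conditional expectation of the positive part is at least $y-2q\Xi$. The probability of that event is therefore at most $3q\E\Xi/y$.
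\end{proof}

\begin{prop}\label{prop:lower}
In case (a) or (b), let $K\ge n^{1/3}$, $n^{-1/2}\le h\le n^{-1/4}$ and $\sigma=K^{1/2}\min(1,Kh)$. If
\begin{equation}\label{eq:cond}
nh^2+\{h\omega(h)\}^{1/2}\le n^{-c_0}\sigma
\end{equation}
for some $c_0>0$ and all large $n$, then $\Pr(|\hat\delta|\le h)\to0$.
\end{prop}
\begin{proof}
We may assume $c_0\le1/12$. The ranges of $K$ and $h$ give
\begin{equation}\label{eq:hK}
(hK)^{1/2}\le n^{-1/12}\sigma,
\end{equation}
so $E_h\le2n^{-c_0}\sigma$. Put $w=n^{-2\eta}/K$. If $n^{-\eta}w<h<n^\eta w$, enlarge $h$ to $n^\eta w$ and redefine $\sigma$ accordingly. This strengthens the conclusion and keeps $E_h\lesssim n^{-c_0}\sigma$. We are then in the \emph{fine case} $h\le n^{-\eta}w$ or in the \emph{coarse case} $h\ge n^\eta w$. Put $y=n^{-c_0/2}\sigma$, which is at least $n^{c_0/2}$.

\emph{Step 1: reduction to near ties.} Fix an integer $N$. Let $H_0$ be a grid of $n^C$ points in $[-h,h]$, so fine that on $\Omega_n$ the maximum of $\Lambda$ over $H_0$ is within one of its maximum over $[-h,h]$. Define
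$$
H_j=H_0+3jh,\qquad M_j=\max_{H_j}\Lambda,\qquad Y_j=M_j-\max_{1\le|l-j|\le N}M_l .
$$
On $\Omega_n$, $|\hat\delta|\le h$ implies $Y_0\ge-1$. At most one of $Y_0,\ldots,Y_N$ is positive. Let $\chi(x)=\{(x+2y)_+-(x+y)_+\}/y$. Then $y\chi(Y_j)$ is the difference of two maxima of $\Lambda$ over $\bigcup_{|l-j|\le N}H_l$, with the bonuses $2y$ and $y$ on $H_j$. Lemma \ref{lem:shift} gives $|\E\chi(Y_j)-\E\chi(Y_0)|\lesssim E_h/y\lesssim n^{-c_0/2}$. For small $\eta$, therefore,
$$
\Pr(Y_0\ge-1)\le\E\chi(Y_0)\le\Pr(Y_j>0)+\Pr(|Y_j|\le2y)+o(1).
$$
We shall prove that
\begin{equation}\label{eq:notie}
\Pr(|Y_j|\le2y)\to0,\qquad j=0,\ldots,N.
\end{equation}
Averaging over $j$ then gives $\limsup\Pr(|\hat\delta|\le h)\le1/(N+1)$, and $N$ is arbitrary.

\emph{Step 2: free observations in the tail.} Let $z_0=r_*+4\eta L$. For small $\eta$, the interval $[z_0-1,z_0+2]$ lies in $\cR$. On it,
$$
\sqrt\nu\asymp1/w,\qquad \{\nu/(1-u)\}^{1/2}\le4/w,\qquad ng_0w\asymp\pi_n:=n^{-(4\alpha+2)\eta}.
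$$
Choose centers $z\in[z_0,z_0+1]$ at spacing $2L^2w$. Their number is $B\asymp1/(L^2w)$. The \emph{slot} $I_z$ and the \emph{block} $J_z$ are the open intervals centered at $z$ of lengths $w/4$ and $2L^2w$.

Call an observation \emph{free} if it has $X=1$ and is the only observation with $X=1$ whose error lies in some slot $I_z$. Denote its error by $\eps_z$. Let $\cF$ be generated by all the $X_i$, the slot (if any) of each error, and the errors that are not free. Then $\Omega_n\in\cF$. Given $\cF$, the $\eps_z$ are independent, with densities within a constant factor of the uniform density on $I_z$.

Let $\Omega_n'\in\cF$ be the event that no subinterval of $[z_0-1,z_0+2]$ of length $2L^2w$ contains more than $N_0$ errors that are not free. Its complement has probability at most $Cw^{-1}(CL^2\pi_n)^{N_0}$, which tends to zero for a large constant $N_0$. Work on $\Omega_n\cap\Omega_n'$, with $\delta$ in the union $H$ of the grids that define $Y_j$.

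\emph{Step 3: an additive representation.} The free residual $\eps_z-\delta$ lies in $I_z-\delta$. The interval $J_z-\delta$ contains at most $2N_0$ other residuals, none of them free. So each of its two outer quarters contains an empty stretch of length $cL^2w$, which we choose as a function of $\delta$ and $\cF$. In the fine case the residuals move by $o(w)$, and we use for every $\delta$ the middle halves of the stretches chosen at $\delta=0$.

The residuals between the two stretches are distant from all the others. Let $\phi_z(\delta)$ be the value of $\Phi$ on them. Repeated use of Lemma \ref{lem:split}(i) gives, up to a negligible term,
\begin{equation}\label{eq:additive}
\Lambda(\delta)=a(\delta)+\sum_z\phi_z(\delta),\qquad\delta\in H.
\end{equation}
The sum is over the slots with a free observation, $a$ is $\cF$-measurable, and given $\cF$ the function $\phi_z$ depends only on $\eps_z$. Moreover,
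\begin{equation}\label{eq:b}
|\phi_z(\delta)-\phi_z(0)|\le CL\min(1,h/w).
\end{equation}
In the coarse case this follows from (\ref{eq:low}), since boundedly many points are involved. In the fine case the same observations enter both terms. Try the maximizer for either family on the other, and use (\ref{eq:low}) and Lemma \ref{lem:smooth}.

\emph{Step 4: variances.} Let $\delta\in H_j$ and $\delta'\in H\setminus H_j$, so that $h\le|\delta-\delta'|\le Ch$. Call $z$ \emph{good} if both of the following hold.
\begin{itemize}
\item $J_z$ contains exactly one error with $X=1$, and it lies in $I_z$.
\item $(J_z-2\delta)\cup(J_z-2\delta')$ contains exactly one error $\eps'$ with $X=-1$, and it lies in $I_z-2\delta$.
\end{itemize}
This property is $\cF$-measurable. For a good $z$ we have $\phi_z(\delta)=\Phi(\eps_z-\delta,\eps'+\delta)$. In the fine case the same formula holds at $\delta'$. In the coarse case $\phi_z(\delta')=\Phi(\eps_z-\delta')$. By Lemma \ref{lem:pair}, up to an $\cF$-measurable term and an error $\mathcal O(w)$,
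$$
\phi_z(\delta)-\phi_z(\delta')=
\begin{cases}
\varsigma^2(\delta-\delta')\,\eps_z&\text{in the fine case},\\
-\varsigma^2(\eps_z-\eps'-2\delta)^2/4&\text{in the coarse case},
\end{cases}
$$
where $\varsigma\asymp1/w$ is nonrandom. Since $h/w^2\ge n^{1/6}$, the conditional standard deviation is at least $c\min(1,h/w)$ in both cases.

To count good centers, first let the sample size be Poisson with mean $n$. Each $z$ is then good with probability at least $c\pi_n^2$. The region of the $(\eps,X)$-space that decides this meets the regions of at most four other centers. So at least $B/5$ of these events are independent, and there are at least $cB\pi_n^2$ good centers except with probability $\exp(-cB\pi_n^2)$. Conditioning on the sample size being $n$ multiplies this probability by at most $C\sqrt n$. Now $K\lesssim B\pi_n^2$, and there are at most $n^C$ pairs $(\delta,\delta')$. Hence, on an overwhelming event in $\cF$, all these pairs satisfy
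$$
\sum_z\Var\{\phi_z(\delta)-\phi_z(\delta')\mid\cF\}\ge\sigma_0^2,\qquad\text{where }\sigma^2\lesssim\sigma_0^2 .
$$

\emph{Step 5: conclusion.} Subtrac $\sum_z\phi_z(0)$ from (\ref{eq:additive}), which does not change $Y_j$, and move the conditional means into $a$. By (\ref{eq:b}), Lemma \ref{lem:tie} applies conditionally on $\cF$ at the level $3y$, with $b=CL\min(1,h/w)$. Here $b\{B\log(2|H|)\}^{1/2}\lesssim\sigma$. Thus $\Pr(|Y_j|\le2y\mid\cF)\lesssim y/\sigma=n^{-c_0/2}$ on an event whose probability tends to one. For small $\eta$ this proves (\ref{eq:notie}).
\end{proof}

\subsection{Proof of Proposition \ref{prop:lomax}}
\begin{proof}
Here $\psi_0(r)=1-(\alpha+1)e^r/(1+e^r)$, so (A2) holds with $\alpha_0=1$. We have $f_0(t)=\int_0^\infty e^{-vt}v^\alpha e^{-v}dv/\Gamma(\alpha)$. For $0\le t\le\tau_n$ define
$$
f^\circ(t)=\frac1{\Gamma(\alpha)}\int_0^\lambda\Big(1-\frac{vt}m\Big)^mv^\alpha e^{-v}dv .
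$$
Since $(1-vt/m)^m=\sum_j(1-v/\lambda)^jb_{mj}(t/\tau_n)$, this polynomial has nonnegative Bernstein coefficients. For $0\le x\le m$ we have $e^{-x}(1-x^2/m)\le(1-x/m)^m\le e^{-x}$. If $V$ is a gamma variable with shape $\alpha+1$ and rate $1+t$, it follows that
$$
0\le1-f^\circ(t)/f_0(t)\le\E(Vt)^2/m+\Pr(V>\lambda)\le C/m+Ce^{-\lambda/2}=\mathcal O(n^{-1/2}).
$$
Thus $\int_0^{\tau_n}f^\circ=1+\mathcal O(n^{-1/2})$, and normalizing $f^\circ$ gives (A4).
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}
\begin{proof}
We use the reference of case (a).

\emph{Step 1: localization.} Apply (\ref{eq:emp1}) to $v=\log(\hat g_\delta/q_\delta)$. It is regular, $\|v\|\le CL$, and $\int_Dvq_\delta\le\int_D(\hat g_\delta-q_\delta)\lesssim K/n$. On $\Omega_n$, each residual outside $D$ has $v(r_i)\le CL$. So with probability tending to one, for all $\delta\in\Delta$,
$$
\Lambda(\delta)-\sum_i\log q_\delta(r_i)\lesssim\sqrt{nK},\qquad\Lambda(0)\ge\sum_i\log g_0(\eps_i)-C\sqrt n,
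$$
the latter by (A4). The function $\delta\mapsto\log q_\delta(\eps-\delta X)-\log g_0(\eps)$ vanishes at zero and has a bounded derivative. Integrating this derivative shows that the sum over the sample is uniformly within $\mathcal O_p(\sqrt n)$ of its mean.

The mean of one term is minus the average Kullback--Leibler divergence of $g_0(\cdot\pm\delta)$ from $q_\delta$. These two translates have total variation distance at least $\Pr(|\eps|\le|\delta|)\ge c|\delta|$. So the mean is at most $-c\delta^2$ by Pinsker's inequality. Consequently, with probability tending to one, $\hat\delta$ lies in a nonrandom symmetric interval $\Delta_0$ on which $n\delta^4\lesssim K$. For small $\eta$ this interval shrinks to zero, and on it the right side of (\ref{eq:fit}) is $\lesssim K$.

Put $W(\delta)=\Lambda(\delta)-\sum_i\ell^*(r_i)$ and $Z_n=\sum_iX_i\psi_0(\eps_i)$. By Taylor's formula, on $\Omega_n$ and uniformly on $\Delta_0$,
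\begin{equation}\label{eq:lan}
\Lambda(\delta)-\Lambda(0)=-\delta Z_n-n\delta^2\{\mathcal I+o_p(1)\}/2+W(\delta)-W(0).
\end{equation}

\emph{Step 2: the amplitude of $W$.} We use Theorem 2 of Boucheron, Bousquet, Lugosi and Massart (2005). Let $W$ be a function of independent variables, and let $W^{(i)}$ be its value after the $i$th is replaced by an independent copy. Let $V^+$ be the conditional mean of $\sum_i(W-W^{(i)})_+^2$ given the original variables. Then $\|(W-\E W)_+\|_q^2\le3q\|V^+\|_{q/2}$ for $q\ge2$. Also $\Var\,W\le\E V^+$, by the Efron--Stein inequality.

Fix $\delta\in\Delta_0$ and replace $r_i$ by a copy $r'$. By (\ref{eq:add}), $W(\delta)$ changes by at most $CL$. Trying $\hat g_\delta$ on the new sample shows that it decreases by at most $\bar v_\delta(r_i)+\bar v_\delta(r')$. By (\ref{eq:fit}), $\|V^+\|_{q/2}\lesssim K$ for each fixed $q$. Markov's inequality with a large $q$ now shows that, with probability tending to one,
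$$
W(\delta)-\E W(\delta)\lesssim\sqrt K\ \text{ on any given grid of $n^C$ points of $\Delta_0$},\qquad|W(0)-\E W(0)|\lesssim\sqrt K .
$$
Since $W(\delta)$ is a fixed bounded function of a sample from $q_\delta$,
$$
\Big|\frac d{d\delta}\E W(\delta)\Big|=n\Big|\E\Big[\frac{\partial_\delta q_\delta}{q_\delta}(r_n)\{G_\delta-\ell^*(r_n)\}\Big]\Big|\lesssim|\delta|\sqrt{nK},
$$
by (\ref{eq:q}), (\ref{eq:gain}) and (\ref{eq:fit}). This is $o(n|\delta|)$ for small $\eta$. On $\Omega_n$, $W$ is Lipschitz with constant $n^C$, so we can pass from a fine grid to all of $\Delta_0$. From (\ref{eq:lan}) and $\Lambda(\hat\delta)\ge\Lambda(0)$ we get, with probability tending to one,
\begin{equation}\label{eq:up1}
|\hat\delta|\lesssim K^{1/4}/\sqrt n .
\end{equation}

\emph{Step 3: the slope of $W$.} Suppose $K\le n^{2/5}$, along a subsequence if necessary. This forces $\alpha\ge3/4$. Let $U(\delta)=\sum_{r_i\in\cR}X_iv_\delta'(r_i)$, so that $|U|\le n^C$. On $\Omega_n$, $W$ is a maximum of smooth functions, and $W'=-U$ wherever $W$ is differentiable.

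Given the residuals at $\delta$, the function $v_\delta$ is fixed. The $X_i$ are then independent with means $\mu_\delta(r_i)$, where
$$
\mu_\delta(r)=\tanh\Big\{\frac12\int_{-\delta}^\delta\psi_0(r+x)\,dx\Big\}.
$$
This function and each of its derivatives are $\mathcal O(|\delta|)$. Hence
\begin{equation}\label{eq:U}
\E|U(\delta)|\le\Big\{\E\sum_{r_i\in\cR}v_\delta'(r_i)^2\Big\}^{1/2}+\E\Big|\sum_{r_i\in\cR}\mu_\delta(r_i)v_\delta'(r_i)\Big| .
\end{equation}
We claim that, for $\delta\in\Delta_0$,
\begin{equation}\label{eq:score}
\E\sum_{r_i\in\cR}v_\delta'(r_i)^2\lesssim K^3 .
\end{equation}
For residuals in $D$ this follows from (\ref{eq:emp2}), (\ref{eq:fit}) and $s\le CK$. Every residual in $\cR$ has $|v_\delta'(r_i)|\le CLs(r_i)$, by (\ref{eq:low}) and Lemma \ref{lem:smooth}. With (\ref{eq:D}), this handles the residuals outside $D$ and below $r_*$. A residual at $r>r_*$ is distant from all the others except with probability at most $CLng_0(r)/s(r)$. By Lemma \ref{lem:split}(ii), these residuals contribute
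$$
\lesssim\int_{r_*}^\infty\{ng_0+(ng_0)^2s\}\,dr\le CK+CK^3\int_0^\infty e^{(1/2-2\alpha)x}dx\le CK^3 .
$$
This proves (\ref{eq:score}).

In the last term of (\ref{eq:U}), the residuals outside $D$ contribute $\lesssim|\delta|K^2$, by the Cauchy--Schwarz inequality, (\ref{eq:D}) and (\ref{eq:score}). On the overwhelming event, $\mu_\delta v_\delta'/(|\delta|K)$ is regular by Lemma \ref{lem:smooth}, and its norm is $\lesssim\sqrt{K/n}$ by (\ref{eq:emp2}). So by (\ref{eq:emp1}) the sum over $D$ differs from $n\int_Dq_\delta\mu_\delta v_\delta'$ by $\lesssim|\delta|K^2$. Integrate by parts. The boundary terms are $\lesssim|\delta|K$, and the remaining integral is at most $Cn|\delta|\,\|v_\delta\|\lesssim|\delta|\sqrt{nK}$. Altogether,
$$
\E|U(\delta)|\lesssim K^{3/2}+n^{4/5}|\delta| .
$$

Let $Q(\delta)=(|\delta|+n^{-1})(K^{3/2}+n^{4/5}|\delta|)$. Then $\E\int_{\Delta_0}|U|/Q\lesssim1$. Since $Q$ increases with $|\delta|$, Markov's inequality gives, with probability tending to one,
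\begin{equation}\label{eq:W}
|W(\delta)-W(0)|\lesssim Q(\delta)\quad\text{for all }\delta\in\Delta_0 .
\end{equation}
With (\ref{eq:lan}), this yields $|\hat\delta|\lesssim n^{-1/2}+K^{3/2}/n$. Together with (\ref{eq:up1}), and because $\eta$ is arbitrary, this proves (i) and the upper bound in (iii).

If $K\le n^{1/3-c}$ and $\eta$ is small, (\ref{eq:W}) shows that $W(\delta)-W(0)=o_p(1+n\delta^2)$ uniformly on $\Delta_0$. Then (\ref{eq:lan}) gives $\sqrt n\,\hat\delta=-Z_n/(\sqrt n\,\mathcal I)+o_p(1)$, which proves (ii).

\emph{Step 4: the lower bound in (iii).} Let $h=n^{-\kappa}d_n$. We may take $\kappa$ so small that $h\ge n^{-1/2}$, and $h\le n^{-1/4}$ because $K\le n$. By (\ref{eq:dn}), $nh^2\le n^{-\kappa}\sigma$. Also $\{h\omega(h)\}^{1/2}=(nh^3)^{1/2}\le nh^2$. So (\ref{eq:cond}) holds, and Proposition \ref{prop:lower} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:nodegree}}
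\begin{proof}
We use the reference of case (b). Let $K_0=n^{1/(2\alpha+1)}$. Then $K\ge cK_0\ge n^{1/3}$ for large $n$, and the value of (\ref{eq:dn}) at $K_0$ is $n^{-e_\alpha}$. Let $h=n^{-e_\alpha-\kappa}$, with $\kappa$ so small that $n^{-1/2}\le h\le n^{-1/4}$. Since $\sigma$ increases with $K$, we have $nh^2\le Cn^{-\kappa}\sigma$.

By (\ref{eq:K}), $\omega(h)=\min\{n,K(Kh)^{2\alpha}\}$. If $Kh\le1$, then $\omega(h)\le K$, and (\ref{eq:hK}) bounds the second term of (\ref{eq:cond}). If $Kh>1$, then $\sigma^2=K$. Bounding a minimum by a weighted geometric mean,
$$
\frac{h\omega(h)}{\sigma^2}=h\min\Big\{\frac nK,(Kh)^{2\alpha}\Big\}\le h(nh)^{2\alpha/(2\alpha+1)}=\big(n^{2\alpha}h^{4\alpha+1}\big)^{1/(2\alpha+1)}.
$$
This is at most $n^{-c}$, because
$$
(4\alpha+1)e_\alpha\ge\frac{(4\alpha+1)^2}{8\alpha+4}=2\alpha+\frac1{8\alpha+4}.
$$
Thus (\ref{eq:cond}) holds for every sequence of degrees allowed by (A3), and Proposition \ref{prop:lower} gives the lower bound.

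For the Lomax baseline with $m=\lceil\tau_n\log n\rceil$, we have $\tau_n\ge n$ for large $n$, so (A4) holds by Proposition \ref{prop:lomax}. Here $K=K_0n^{o(1)}$, and Theorem \ref{thm:rate}(iii) gives the upper bound.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Bickel, P. J. (1982). On adaptive estimation. \emph{Ann. Statist.} 10, 647--671.
\item Boucheron, S., Bousquet, O., Lugosi, G. and Massart, P. (2005). Moment inequalities for functions of independent random variables. \emph{Ann. Probab.} 33, 514--560.
\item Cattaneo, M. D., Crump, R. K. and Jansson, M. (2014). Small bandwidth asymptotics for density-weighted average derivatives. \emph{Econometric Theory} 30, 176--200.
\item Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.} 41, 2786--2819.
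\item Ding, Y. and Nan, B. (2011). A sieve M-theorem for bundled parameters in semiparametric models, with application to the efficient estimation in a linear model for censored data. \emph{Ann. Statist.} 39, 3032--3061.
\item Guan, Z. (2016). Efficient and robust density estimation using Bernstein type polynomials. \emph{J. Nonparametr. Stat.} 28, 250--271.
\item Guan, Z. (2019). Maximum approximate likelihood estimation in accelerated failure time model for interval-censored data. arXiv:1911.07087.
\item Hall, P. (1987). On Kullback--Leibler loss and density estimation. \emph{Ann. Statist.} 15, 1491--1519.
\item Kim, J. and Pollard, D. (1990). Cube root asymptotics. \emph{Ann. Statist.} 18, 191--219.
\item Mulmuley, K., Vazirani, U. V. and Vazirani, V. V. (1987). Matching is as easy as matrix inversion. \emph{Combinatorica} 7, 105--113.
\item Panaro, R. V., Mayrink, V. and Demarqui, F. (2026). Using the spsurv R package for semi-parametric time-to-event analysis. arXiv:2609.34874.
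\item Pitman, J. (1997). Probabilistic bounds on the coefficients of polynomials with only real zeros. \emph{J. Combin. Theory Ser. A} 77, 279--303.
\item Shen, Y. and Wu, Y. (2022). Empirical Bayes estimation: When does $g$-modeling beat $f$-modeling in theory (and in practice)? arXiv:2211.12692.
\item Zeng, D. and Lin, D. Y. (2007). Efficient estimation for the accelerated failure time model. \emph{J. Amer. Statist. Assoc.} 102, 1387--1396.
\end{list}
\end{document}
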